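# Indirect Comparisons in Batched Bandits with a Drifting Baseline

Claude

*Autonomous unpublished manuscript*

## Abstract

The Batched OLS estimator (BOLS) gives valid inference on bandit data when the baseline reward drifts, because it compares two arms only within a batch. With more than two arms, this discards indirect comparisons that may hold almost all of the Fisher information. We determine how much of that information can be recovered. With $K$ arms and $T$ large batches, the minimax inflation of the squared error of one margin, relative to the inverse Fisher information, is of order $K\log\min(K,T)+\log T$. The order is $\log T$ without drift and $1$ without adaptivity. The lower bound holds for every estimator, and for $T\ge3$ it holds even when the analyst knows the algorithm. The upper bound is attained by least squares with one intercept per batch and does not depend on the batch size.

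## 1 Introduction

Bandit experiments often compare many arms while the environment changes. A course platform, for instance, may test hundreds of reminder messages in weekly batches while engagement declines. Anyone who later compares two of the messages must account for both the adaptive allocation and the decline.

Zhang, Janson and Murphy [1] handle both with BOLS, which standardizes the difference between two arms within each batch and adds the results. This can ignore most of the data. Suppose arm 0 is sampled mainly early and arm 1 mainly late. Arms sampled in both periods measure the change in the baseline, and so allow an *indirect* comparison. Least squares with one intercept per batch uses all such comparisons. If the allocation is fixed in advance, its variance is $1/I$, where $I$ is the Fisher information for the margin.

We ask how much of this precision survives adaptive allocation. The answer is that $1/I$ must be multiplied, up to universal constants, by
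$$\rho(K,T):=K\log(K\wedge T)+\log T .$$

**Our first contribution is a lower bound of order $\rho$ for every estimator.** Two batches already cost a factor of $K$, although only one margin is estimated. With three or more batches, knowing the algorithm does not help. We also construct experiments in which BOLS uses at most an $O(1/(K\log(K\wedge T)))$ fraction of $I$, yet cannot be improved by more than a constant factor.

**Our second contribution is a confidence interval that attains this bound under every algorithm.** It is shorter than the BOLS interval whenever $I$ exceeds the information used by BOLS by a large multiple of $\rho$.

The dependence on $K$ appears only when drift and adaptivity are both present. The table gives the order of the inflation, relative to the least squares variance in each model.

| | Constant baseline | Drifting baseline |
|---|---|---|
| Fixed allocation | $1$ | $1$ |
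| Adaptive allocation | $\log T$ | $K\log(K\wedge T)+\log T$ |

## 2 Related Work

**Batched Bandits.** Hirano and Porter [2] derive Gaussian limit experiments for batched designs. Chen and Andrews [3] characterize optimal inference conditional on the design when arm means are constant. Kemper and Rostam-Afschar [4] extend BOLS to unequal variances. These works do not determine the value of indirect comparisons under drift.

**Adaptive Linear Regression.** In our model, the self-normalized method of [5] gives an inflation of order $K\log(nT)$, which diverges with the batch size $n$. The closest lower bound is due to Khamaru et al. [6]; see also [7, 8]. With $N\gtrsim d^3$ observations in dimension $d$, they show that one coordinate can cost a factor $d\log N$, even under a known algorithm. Their construction adapts a real-valued covariate over many rounds. Our covariates are indicators, and there may be only one adaptive decision. Their rate in fact fails in our model: Theorem 3 gives $O(K\log K+\log N)$, however the $N$ observations are batched.

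**Non-Concurrent Controls.** Regression with period effects is used in platform trials to borrow earlier control data [9]. For fixed designs its variance is an effective resistance [10], and it is locally minimax optimal [11]. Krotka, Posch and Bofill Roig [12] compute the bias that an interim analysis causes in this estimator. To our knowledge, it was not known whether some other estimator could avoid the loss, or how the loss grows with $K$ and $T$.

**Borrowed Techniques.** The $\log T$ lower bound follows the change-of-measure idea of Farrell [13]. Lemma 1 is a form of Mineka's coupling [14], and Lemma 4 uses the method of mixtures [5, 15]. Lemma 2 combines additive secret sharing with the standard fact that two depth-first orders determine ancestry in a tree.

## 3 Problem Formulation

**Setup and Notation.** There are $K\ge2$ arms, indexed by $[0:K-1]$, and $T\ge2$ batches of size $n$. In batch $t$ the algorithm chooses probabilities $\pi_t$ from the history and draws actions $A_{t,1},\dots,A_{t,n}$ i.i.d. from $\pi_t$. The rewards are
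$$R_{t,i}=b_t+\beta_{A_{t,i}}+\epsilon_{t,i}.$$
The parameter $\theta=(b,\beta)$ is fixed and unknown, and the target is the margin $\Delta=\beta_1-\beta_0$. This is the non-stationary baseline model of [1]. An estimator may be randomized and may use all actions, rewards and probabilities. An algorithm is *$f$-clipped* if $\pi_{t,k}\ge f$ always.

Let $N_{t,k}$ count the pulls of arm $k$ in batch $t$. Let $Z_{t,k}$ be the sum of their errors divided by $\sqrt{N_{t,k}}$, or zero if there are none. Let $\mathcal G_{t-1}$ contain the history and the actions of batch $t$.

**Condition 1 (Sub-Gaussian errors).** Almost surely, $\mathbb E[e^{\lambda^\top Z_t}\mid\mathcal G_{t-1}]\le e^{\|\lambda\|^2/2}$ for all $t$ and all $\lambda\in\mathbb R^K$.

**Fisher Information.** Define
$$I=\min\Big\{\sum_{t,k}N_{t,k}(v_k-p_t)^2:\ p\in\mathbb R^T,\ v\in\mathbb R^K,\ v_0=0,\ v_1=1\Big\}.\tag{1}$$
This is the effective conductance between arms 0 and 1 in the network that joins batch $t$ to arm $k$ with conductance $N_{t,k}$. It is homogeneous and non-decreasing in the counts.

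Let $\hat\Delta^{\rm FE}$ be the fixed effects estimator, that is, least squares on arm and batch indicators. If $I=0$, set it to zero. For a minimizer $(p,v)$ of (1), the Frisch–Waugh formula gives
$$I(\hat\Delta^{\rm FE}-\Delta)=\sum_{t,k}\sqrt{N_{t,k}}\,(v_k-p_t)Z_{t,k}.\tag{2}$$
Under a fixed design with $I>0$ and $\mathcal N(0,1)$ errors, $I(\hat\Delta^{\rm FE}-\Delta)^2$ is therefore $\chi^2_1$.

**Information Used by BOLS.** Put $I_t=N_{t,0}N_{t,1}/(N_{t,0}+N_{t,1})$, with $0/0=0$. The BOLS interval has half-length $z_{1-\alpha/2}/\sqrt{I^{\rm BOLS}}$, where
$$I^{\rm BOLS}=\frac1T\Big(\sum_t\sqrt{I_t}\Big)^2\le\sum_tI_t\le I .$$

## 4 Lower Bounds for All Estimators

### 4.1 The Cost of Adaptivity under Drift

**Theorem 1 (Minimax lower bound).** *There is a universal $c>0$ with the following property. For all $K,T\ge2$ there are $f>0$ and $n_0$ such that, for $n\ge n_0$ and i.i.d. $\mathcal N(0,1)$ errors, every estimator $\hat\Delta$ satisfies*
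$$\mathbb P\big(I(\hat\Delta-\Delta)^2\ge c\,\rho(K,T)\big)\ge\tfrac14$$
*under some $f$-clipped algorithm and some $\theta$. If $T\ge3$, one algorithm works for all estimators.*

Applying this to the midpoint of a $1-\alpha$ confidence interval shows that its half-length is at least $\sqrt{c\rho/I}$ with probability at least $1/4-\alpha$. Since $f$ does not depend on $n$, the bound holds under every vanishing clipping rate.

The mechanism is regression to the mean. Sample arm 0 and $m$ *relay arms* in one batch. Then sample arm 1 and about a quarter of the relay arms in a second batch. The shared arms give information of order $m$. But the baseline may have fallen while the algorithm kept unlucky arms, or risen while it kept lucky ones. We make these two explanations produce exactly the same distribution of data.

The logarithmic factor comes from reusing each relay arm at about $\log(K\wedge T)$ levels of precision. Each level creates another path between arms 0 and 1, and the conductances of the paths add (Appendix A). To obtain a single known algorithm, we store the allocation rule in the means of two extra arms, in a form that reveals only the decisions actually taken (Appendix C).

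### 4.2 An Experiment in Which BOLS Cannot Be Improved

**Theorem 2 (Unusable information).** *For $K\ge440$, Theorem 1 remains true with its event replaced by*
$$I^{\rm BOLS}(\hat\Delta-\Delta)^2\ge c\qquad\text{and}\qquad I\ge c\,K\log(K\wedge T)\,I^{\rm BOLS}.$$

In these experiments BOLS appears to waste nearly all the information. Nevertheless, no estimator has a smaller order of error.

## 5 A Matching Confidence Interval

### 5.1 The Fixed Effects Estimator under Any Algorithm

**Theorem 3 (Upper bound).** *Assume Condition 1. For every $n$, algorithm, $\theta$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
$$I(\hat\Delta^{\rm FE}-\Delta)^2\le310\,\big(\rho(K,T)+\log(1/\alpha)\big).$$

The resulting interval needs neither clipping nor knowledge of the algorithm. It can be arbitrarily shorter than the BOLS interval. For example, let one batch compare arms 0 and 2 and another compare arms 1 and 2, with the omitted arm sampled at rate $f$. For large $n$, the ratio of the lengths is of order $\sqrt f$.

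The difficulty in the proof is that the minimizer in (2) depends on all the data. Rounding it to a grid in the usual way fails, because a small error across an edge of high conductance is costly. We round so that no difference across an edge increases or changes sign. The optimality of the minimizer then controls the error, whatever the conductances are (Appendix E).

### 5.2 Stationary Baselines and Weaker Moments

**Remark 1.** If the baseline is known to be constant, the information is $I^{\rm stat}=(1/\sum_tN_{t,0}+1/\sum_tN_{t,1})^{-1}\ge I$. Applying Lemma 4 to each arm shows that the difference in sample means satisfies $I^{\rm stat}(\hat\Delta-\Delta)^2\le36\log(8T/\alpha)$ with probability at least $1-\alpha$. The construction in Appendix B is stationary, so the order $\log T$ is sharp.

**Remark 2.** Theorem 3 also holds as $n\to\infty$ under the assumptions used in [1]: conditionally independent errors with unit variance and bounded fourth moments, and clipping with $nf(n)\to\infty$. By the Berry–Esseen theorem, the conditional quantile transform gives conditionally independent standard normals $Z'_{t,k}$ with $\|Z-Z'\|=o_p(1)$. The proof applies to $Z'$, and the right side of (2) changes by at most $\sqrt I\,\|Z-Z'\|$.

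## 6 Discussion

BOLS can be improved by using indirect comparisons, but the worst-case value of the Fisher information is $I/\rho$ rather than $I$. A bias correction to the fixed effects estimator can improve this worst case by at most a constant factor.

These results concern rates, and the constants are not optimized. The hard algorithms are adversarial, and their clipping level depends on $K$ and $T$. Standard algorithms or heavy clipping may cost less. The relay construction needs only $n\le K^2$ if the algorithm may set the counts directly, but converting it to a known algorithm requires extremely large batches. We do not determine the rate for a known algorithm when $T=2$ or when $n$ is polynomial in $K$.

## A The Relay Construction

### A.1 The Gaussian Model

Appendices A–C use an idealized model, and Appendix D transfers the results to the model of Section 3. In batch $t$, a vector $w_t$ of non-negative weights is chosen from a finite set. Its entries sum to a constant that is the same for all batches. One then observes
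$$X_{t,k}=\sqrt{w_{t,k}}\,(b_t+\beta_k)+Z_{t,k},\qquad Z_{t,k}\ \text{i.i.d.}\ \mathcal N(0,1).$$
The data are $(w_t,X_t)_{t\le T}$. We define $I$ and $I^{\rm BOLS}$ with $w$ in place of $N$.

A *scenario* consists of a random seed $\omega$ independent of the noise, a parameter $\theta(\omega)$, and rules $w_t=\phi_t(\omega,X_1,\dots,X_{t-1})$. Each value of $\omega$ fixes an ordinary algorithm and a parameter. A lower bound on a probability averaged over $\omega$ therefore holds for some such pair. The scenario is *public* if the rules do not depend on $\omega$.

All our scenarios have $\beta_0=0$. They can be *padded* with arms of weight zero, and with batches of baseline zero that put all weight on arm 0. Padding adds only independent noise and leaves $I$ unchanged.

### A.2 A Step Whose Direction Is Hidden

**Lemma 1.** *Given $G\sim\mathcal N(0,1)$, one can draw $d\in\{-1,0,1\}$ with marginal probabilities $(\frac14,\frac12,\frac14)$ so that $W=G+d/2$ satisfies $(W,d)\overset{d}{=}(W,-d)$.*

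**Proof:** Let $\varphi$ be the standard normal density and $\kappa=1/(8\Phi(-1/2))<1/2$. Set
$$\mathbb P(d=\pm1\mid G)=\kappa\min\{1,\varphi(G\pm1)/\varphi(G)\}.$$
For either sign, the joint density of $W=x$ and $d=\pm1$ is $\kappa\min\{\varphi(x-\frac12),\varphi(x+\frac12)\}$. Its integral is $2\kappa\Phi(-1/2)=1/4$. ∎

### A.3 The Construction

**Proposition 1.** *Let $L\ge1$ and $m\ge55\cdot4^L$. There is a scenario with at most $m+2^L+2$ arms, at most $2^L$ batches and non-random $w_1$, such that:*

*(a) $\Delta$ is uniform on $\{-1,1\}$ and independent of the data;*

*(b) $I\ge mL/644$ with probability at least $0.8$.*

*Consequently, every estimator satisfies $\mathbb P(I\ge mL/644,\ |\hat\Delta-\Delta|\ge1)\ge0.4$.*

**Proof:** The last statement follows from (a) and (b), because $I$ is a function of the data and every number is at distance at least one from $-1$ or from $1$.

**Batches.** Index the batches by pairs $(\ell,u)$, with *level* $\ell\in[0:L]$ and *position* $u\in[0,1]\cap2^{1-\ell}\mathbb Z$. At level $L$, keep only the odd multiples of $2^{1-L}$. Run the batches in order of level. Their number is $2$ if $L=1$, and $3\cdot2^{L-2}+L-1\le2^L$ otherwise.

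Let $s$ be a uniform sign. Put $\beta_0=0$ and $\beta_1=s$, and give batch $(\ell,u)$ the baseline $-su$. The weights are as follows, and all unlisted weights are zero.

- Arm 0 has weight $m$ in batches at position 0.
- Arm 1 has weight $m$ in batches at position 1.
- Each of $m$ relay arms visits at most one batch per level. At level $\ell$ it has weight $\sigma_\ell^{-2}$, where $\sigma_\ell=2^{2-\ell}$.
- Each batch $(\ell,u)$ has its own filler arm, with parameter $su$, that brings the total weight to $m4^L$.

Only observations of relay arms can have non-zero means.

**One relay arm.** Given $s$, the relay arms are treated independently and identically. An arm has parameter $\beta=\sigma_0U_0$ with $U_0\sim\mathcal N(0,1)$, and starts at $u_0=0$. At level $\ell$ it visits batch $(\ell,u_\ell)$. Its observation there, multiplied by $\sigma_\ell$, is
$$Y_\ell=\mu_\ell+\sigma_\ell Z_\ell,\qquad\mu_\ell=\beta-su_\ell .$$
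The rule knows the seed, so it can recover $Z_\ell$. If batch $(\ell,u_\ell)$ does not exist, it takes an independent standard normal from the seed as $Z_\ell$, and $Y_\ell$ is unobserved.

Using a fresh standard normal $\zeta_\ell$ from the seed, the rule computes
$$E_\ell=\frac{U_\ell+Z_\ell}{\sqrt2},\qquad G_\ell=\frac{U_\ell-Z_\ell}2+\frac{\zeta_\ell}{\sqrt2},\qquad U_{\ell+1}=\frac{U_\ell-Z_\ell}2-\frac{\zeta_\ell}{\sqrt2}.\tag{3}$$
It obtains $(W_\ell,d_\ell)$ from $G_\ell$ by Lemma 1, again with fresh randomness, and sets
$$u_{\ell+1}=u_\ell-s\,2^{-\ell}d_\ell .$$

**Proof of (a).** Fix $s$. The map (3) is orthogonal, and $(Z_\ell,\zeta_\ell)$ is independent of the past. By induction, $E_0,G_0,\dots,E_\ell,G_\ell,U_{\ell+1}$ are i.i.d. standard normal. Thus the variables $E_\ell$ and the pairs $(W_\ell,d_\ell)$ are mutually independent, and their law does not depend on $s$.

We have $U_\ell=E_\ell/\sqrt2+(G_\ell+U_{\ell+1})/2$ and $\mu_{\ell+1}=\mu_\ell+\sigma_{\ell+1}d_\ell/2$. A second induction gives
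$$\mu_\ell=a_\ell+\sigma_\ell U_\ell,\qquad a_\ell=\sum_{j<\ell}\Big(\frac{\sigma_jE_j}{\sqrt2}+\sigma_{j+1}W_j\Big).$$
Hence $Y_\ell=a_\ell+\sqrt2\,\sigma_\ell E_\ell$, so the sequence $Y$ is a function of $(E,W)$. Lemma 1 now gives $(Y,d)\overset d=(Y,-d)$ for the whole sequences.

The path $u$ is a function of $sd$, so the law of $(Y,u)$ is the same for both signs. The data are a function of these pairs for the $m$ relay arms and of independent noise. This proves (a).

**Proof of (b).** The steps of $u$ are independent, and step $\ell$ equals $-2^{-\ell},0,2^{-\ell}$ with probabilities $\frac14,\frac12,\frac14$. Induction gives
$$\mathbb P(u_\ell=u)=2^{-\ell}(1-|u|/2),\qquad u\in[-2,2]\cap2^{1-\ell}\mathbb Z .$$

For each $\ell<L$, form a chain of batches at positions $j2^{-\ell}$, $j=0,\dots,2^\ell$. Use level $\ell$ for even $j$ and level $\ell+1$ for odd $j$. Call two consecutive batches a *link*. A given relay arm visits both batches of a link with probability at least $2^{-\ell}/8$.

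By Chebyshev's inequality, a link has fewer than $m2^{-\ell}/16$ shared relay arms with probability at most $32\cdot2^\ell/m$. Summing over all links of all chains gives at most $11\cdot4^L/m\le0.2$. Suppose that no link has so few.

Send a unit flow from arm 0 along chain $\ell$ to arm 1, dividing it equally among the shared relay arms of each link. The energy of a flow is the sum over edges of squared flow divided by conductance. A relay arm belongs to at most one link of the chain, so this flow has energy at most
$$\frac2m+2^\ell\cdot\frac{\sigma_\ell^2+\sigma_{\ell+1}^2}{m2^{-\ell}/16}=\frac{322}m .$$

Now average the $L$ flows. An edge at level $\ell$ is used only by chains $\ell-1$ and $\ell$. The average therefore has energy at most $(2/L^2)\cdot L\cdot322/m=644/(mL)$. By Thomson's principle, $1/I$ is at most the energy of any unit flow from arm 0 to arm 1. This proves (b). ∎

Multiplying all weights by 16 makes them integers with sum $16m4^L\le m^2$. This gives the batch size mentioned in Section 6.

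## B The Two-Arm Construction

**Proposition 2.** *There is a universal $c_1>0$ such that, for every $T\ge2$, some public two-arm scenario with $b=0$ has $\mathbb P(I(\hat\Delta-\Delta)^2\ge c_1\log T)\ge0.3$ for all estimators.*

**Proof:** For bounded $T$, use weights $(\frac12,\frac12)$ and $\Delta=\pm(10T)^{-1/2}$ with equal probabilities. The two laws are within total variation distance $1/4$, and $I\Delta^2=1/40$. It remains to treat large $T$.

Put $M=\lfloor\sqrt T\rfloor$, $H=\log M$ and $\tau^2=4H/M$. Use $M$ phases of $M$ batches, followed by padding. In phase $i$, arm 1 has weight $x_i=\eta^{2(M+1-i)}$ and arm 0 has weight $1-x_i$, where $\eta\le1/2$ is chosen below.

Let $\Lambda_j$ be the sum of $\tau X_{t,1}-\tau^2/2$ over the first $j$ batches of the current phase. As soon as $\Lambda_j\ge H$, *stop*, meaning that all later weight goes to arm 0. The prior gives mass $1/2$ to $\Delta=0$ and mass $1/(2M)$ to each $\delta_i=\tau/\sqrt{x_i}$.

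Let $P_0$ be the law under $\Delta=0$. Under $\delta_i$, the mean of $X_{t,1}$ is $\tau$ in phase $i$ and at most $\tau\eta$ earlier. Let $P_i$ be this law with the earlier means replaced by zero. Choose $\eta$ so small that the replacement changes total variation by at most $1/M$.

Let $F_i$ be the event of stopping at step $j$ of phase $i$, for some $j$ with $j\tau^2\ge H$ and $\Lambda_j\le H+M^{-1/4}$. Under $P_i$, each earlier phase stops with probability at most $1/M$, by Ville's inequality. In phase $i$, Kolmogorov's inequality gives
$$\max_j|\Lambda_j-j\tau^2/2|\le H/2$$
except with probability $16/H$. Also, all increments are below $M^{-1/4}$ with probability $1-o(1)$. If phase $i$ is reached, these two events imply $F_i$. Therefore, uniformly in $i$,
$$P_i(F_i)\ge(1-1/M)^{i-1}-o(1).$$

On $F_i$ we have $dP_i/dP_0=e^{\Lambda_j}\le(1+o(1))M$ and $I\delta_i^2\ge j\tau^2/2\ge H/2$. So on $F_i$, the inequality $I(\hat\Delta-\delta_i)^2<H/8$ implies $I\hat\Delta^2\ge H/8$.

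Let $e_0$ and $e_i$ be the probabilities that $I(\hat\Delta-\Delta)^2\ge H/8$ under $0$ and $\delta_i$. The events $F_i$ are disjoint, so
$$e_0\ge\frac1M\sum_{i=1}^M\big[(1-1/M)^{i-1}-e_i\big]-o(1).$$
The probability under the prior is thus at least $(1-e^{-1})/2-o(1)$, which exceeds $0.3$ for large $T$. ∎

## C Making the Algorithm Public

We say that data are *simulated* from other data if they are the output of a randomized map that has no access to the seed.

**Lemma 2.** *Take a scenario with $K$ arms, $T$ batches, $\beta_0=0$ and non-random $w_1$. For every $\varepsilon>0$, it can be coupled with a public scenario that has $K+2$ arms, $2T-1$ batches and the same $\Delta$. Outside an event of probability $\varepsilon$, the new data consist of the old data and further data simulated from them. In particular, $I$ is then at least as large as before.*

**Proof:**

**A finite decision table.** Take refining finite partitions of $\mathbb R^K$ that generate the Borel sets, and let $q(x)$ denote the cell containing $x$. Each $w_{t+1}$ takes finitely many values. By martingale convergence, for a fine enough partition there is a function $\psi$ such that
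$$w_{t+1}=\psi\big(\omega,q(X_1),\dots,q(X_t)\big)\quad\text{for all }t<T$$
with probability at least $1-\varepsilon/2$. On this event, running $\psi$ with the same noise reproduces the original data. We may therefore work with $\psi$. Label the possible weight vectors $0,\dots,D-1$.

**Storing the table.** Let $J$ be the number of cell sequences $\nu$ with lengths in $[1:T-1]$. List them lexicographically, with prefixes before their extensions, and let $i_1(\nu)$ be the rank of $\nu$. Let $i_2(\nu)$ be its rank when the order of the alphabet is reversed. Then
$$i_1(\nu')\le i_1(\nu)\ \text{ and }\ i_2(\nu')\le i_2(\nu)\iff\nu'\text{ is a prefix of }\nu.\tag{4}$$

Draw independent uniform digits $a_1(\nu)\in[0:D-1]$, and put $a_2(\nu)=\psi(\omega,\nu)-a_1(\nu)\bmod D$. For a large integer $B$, add two *key arms* with parameters
$$\sum_\nu a_r(\nu)B^{2(J-i_r(\nu))+2},\qquad r=1,2 .$$
They have weight zero in the original batches.

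**Reading the table.** After each original batch $t<T$, let $\nu=(q(X_1),\dots,q(X_t))$ and insert a batch with baseline zero. Give key arm $r$ the weight $B^{-4(J-i_r(\nu))-2}$, and give the remaining weight to arm 0. The observation of key arm $r$ is
$$\sum_{\nu'}a_r(\nu')B^{2(i_r(\nu)-i_r(\nu'))+1}+Z.\tag{5}$$
The terms with $i_r(\nu')>i_r(\nu)$ sum to at most $2D/B$. Dividing (5) by $B$, rounding, and reducing modulo $B^2$ therefore recovers $a_r(\nu)$ with probability tending to one as $B\to\infty$.

The algorithm adds the two decoded digits modulo $D$ and uses the weight vector with that label. This rule is public.

**Nothing else is revealed.** Deleting the terms with $i_r(\nu')>i_r(\nu)$ changes the law of (5) by $O(D/B)$ in total variation. For large $B$ we can thus couple the run, except with probability $\varepsilon/2$, to an ideal run in which these terms are absent and decoding is correct.

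Let $\nu^*$ be the last cell sequence of the ideal run. Its additional observations are functions of the old data, independent noise, and the digits $a_r(\nu')$ with $i_r(\nu')\le i_r(\nu^*)$.

The old data depend only on $\omega$ and the original noise. Given $\omega$ and the old data, the digits $a_1$ are therefore still independent and uniform. By (4), there are two cases.

- If $\nu'$ is a prefix of $\nu^*$, both of its digits appear. They form a uniform pair whose sum is the label of an observed weight vector.
- Otherwise at most one of its digits appears, and that digit is uniform.

This conditional law depends only on the old data, so the additional observations can be simulated. ∎

## D Proofs of the Lower Bounds

**Lemma 3.** *Take a scenario whose weights sum to one, and let $\varepsilon>0$. In the model of Section 3, use i.i.d. $\mathcal N(0,1)$ errors and parameter $\theta/\sqrt n$. Run the scenario's rules on*
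$$X_{t,k}=N_{t,k}^{-1/2}\sum_{i:A_{t,i}=k}R_{t,i},$$
*with $X_{t,k}=0$ for empty cells, and set $\pi_{t,k}=(1-Kf)w_{t,k}+f$.*

*For small enough $f>0$ and all sufficiently large $n$, this experiment can be coupled with the scenario so that the following holds outside an event of probability $\varepsilon$. The bandit data are simulated from the Gaussian data, and $N_{t,k}/(nw_{t,k})\in[\frac12,2]$ whenever $w_{t,k}>0$.*

**Proof:** The simulator draws actions from $\pi_t$. In each non-empty cell, it generates rewards with sample mean $X_{t,k}/\sqrt{N_{t,k}}$ and independent centered Gaussian residuals. The law of these residuals does not involve $\theta$.

For fixed $f$, all cells are non-empty with probability tending to one. Given the past and the actions, the true vector $X_t$ is then Gaussian with identity covariance. Its mean differs from the mean in the scenario by
$$\big(\sqrt{N_{t,k}/n}-\sqrt{w_{t,k}}\big)(b_t+\beta_k)$$
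in coordinate $k$. Moreover, $|N_{t,k}/n-w_{t,k}|\le Kf+O_p(n^{-1/2})$.

Couple the two experiments one batch at a time. The conditional failure probability is at most the norm of the difference in means. By dominated convergence over $\omega$, the total failure probability is arbitrarily small once $f$ is small and $n$ is large. The claim about counts follows because there are finitely many possible weights. ∎

To apply Lemma 3 to a scenario with total weight $\Sigma$, divide the weights by $\Sigma$ and multiply $\theta$ by $\sqrt\Sigma$. This leaves $X$ unchanged. The events in Theorems 1 and 2 are invariant under this rescaling, with estimators rescaled accordingly.

**Proof of Theorem 1:** Proposition 2 gives a public scenario in which $I(\hat\Delta-\Delta)^2\ge c_1\log T$ with probability at least $0.3$. If $K<440$, then $\rho\le441\log T$, and this is the only scenario we need.

If $K\ge440$, also take $m=\lfloor K/2\rfloor$ and the largest $L$ with
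$$55\cdot4^L\le m\qquad\text{and}\qquad 2^{L+1}-1\le\max(T,3).$$
Then $L\ge1$, and $mL$ is at least a universal multiple of $K\log(K\wedge T)$. Apply Proposition 1. If $T\ge3$, also apply Lemma 2 with $\varepsilon=0.01$. The result uses at most $m+2^L+4\le K$ arms and at most $T$ batches.

An estimator applied to simulated data is a randomized estimator in the original scenario. Hence every estimator satisfies
$$\mathbb P\big(I\ge mL/644,\ |\hat\Delta-\Delta|\ge1\big)\ge0.39.\tag{6}$$

Choose the scenario with the larger threshold, $c_1\log T$ or $mL/644$. Pad it and apply Lemma 3 with $\varepsilon=0.01$. The margin is divided by $\sqrt n$, and $I$ is multiplied by at least $n/2$. The claimed event thus has probability above $1/4$ on average over the seed, and hence for some value of the seed. For $T\ge3$ the scenario is public, so only $\theta$ depends on that value. ∎

**Proof of Theorem 2:** Start from the scenario satisfying (6), padded to $K$ arms and $T$ batches. In every batch, add weight $\lambda=1/(200T)$ to each of arms 0 and 1. This does not decrease $I$, and a public scenario remains public.

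For these two arms $|b_t+\beta_k|\le1$, and this mean is zero wherever the weight was already positive. By the chain rule, the Kullback–Leibler divergence between the old and new laws of $X$, given the seed, is at most $T\lambda$. By Pinsker's inequality, their total variation distance is at most $0.05$. So (6) still holds with $0.34$ in place of $0.39$.

In every batch, one of arms 0 and 1 previously had weight zero. Thus $\lambda/2\le I_t\le\lambda$, and
$$1/400\le I^{\rm BOLS}\le1/200 .$$
On the event in (6), we obtain $I^{\rm BOLS}(\hat\Delta-\Delta)^2\ge1/400$ and $I\ge(mL/4)\,I^{\rm BOLS}$. Lemma 3 preserves both inequalities up to a factor of four. ∎

## E Proof of the Upper Bound

**Lemma 4 (A bound free of the batch size).** *Let $D_t$ be $\mathcal G_t$-measurable and let $s_t\ge0$ be $\mathcal G_{t-1}$-measurable. Suppose $\mathbb E[e^{\lambda D_t}\mid\mathcal G_{t-1}]\le e^{\lambda^2s_t/2}$ for all $\lambda$. Put $V=\sum_{t\le T}s_t$. With probability at least $1-\delta$,*
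$$\Big(\sum_{t\le T}D_t\Big)^2\le18\,V\log(4T/\delta).$$

**Proof:** Put $x=\log(4T/\delta)$. Except with probability $\delta/2$, we have $|D_t|\le\sqrt{2s_tx}$ for every $t$.

Let $S_r=\sum_{t\ge r}D_t$ and $V_r=\sum_{t\ge r}s_t$. Then $\mathbb E[e^{\lambda S_r-\lambda^2V_r/2}\mid\mathcal G_{r-1}]\le1$. On $\{s_r>0\}$, integrate over $\lambda\sim\mathcal N(0,1/s_r)$ and apply Markov's inequality. Except with probability $\delta/4$, every $r$ with $s_r>0$ satisfies
$$S_r^2\le(s_r+V_r)\big(2x+\log(1+V_r/s_r)\big).$$

The case $V=0$ is immediate. Otherwise, take the first $r$ with $s_r\ge V/T^2$. The earlier terms sum to at most $\sqrt{2Vx}$ in absolute value. Also, $S_r^2\le2V(2x+\log(1+T^2))\le8Vx$. The total is at most $3\sqrt{2Vx}$ in absolute value. ∎

Consider next a finite network with conductances $c_e$ and terminals $0,1$. For functions on its vertices, write $\mathcal E(g,h)=\sum_ec_e\nabla_eg\,\nabla_eh$ and $\mathcal E(g)=\mathcal E(g,g)$, where $\nabla_e$ is the difference across edge $e$.

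Let $g$ minimize $\mathcal E$ subject to $g(0)=0$ and $g(1)=1$, with minimum $I$. By truncation, we may assume $0\le g\le1$. The first-order condition gives
$$\mathcal E(g,h)=I\,\big(h(1)-h(0)\big)\quad\text{for every }h.\tag{7}$$

**Lemma 5 (Rounding the minimizer).** *Suppose a set $\mathcal U$ of $J$ vertices contains both terminals and an endpoint of every edge. For each integer $q\ge1$, there is a function $\tilde g$ with values in $\{0,1/q,\dots,1\}$ such that*
$$\mathcal E(\tilde g)\le I,\qquad\mathcal E(g-\tilde g)\le2JI/q .$$

**Proof:** Let $0=a_0<\dots<a_r=1$ be the values of $g$ on $\mathcal U$. Define $\tilde a_0=0$ and
$$\tilde a_{i+1}-\tilde a_i=\max\{0,\lfloor q(a_{i+1}-a_i)\rfloor-1\}/q .$$
Every gap shrinks by at most $2/q$. It either collapses to zero or shrinks by at least $1/q$. Set $\tilde g=\tilde a_i$ wherever $g=a_i$.

Now take a vertex with value $a\in(a_i,a_{i+1})$. If this gap collapsed, assign it $\tilde a_i$. Otherwise the interval
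$$[\,a-a_{i+1}+\tilde a_{i+1},\ a-a_i+\tilde a_i\,]$$
has length at least $1/q$. Choose a multiple of $1/q$ in it, and assign the vertex its projection onto $[\tilde a_i,\tilde a_{i+1}]$. The projection stays in the displayed interval, whose right endpoint is at least $\tilde a_i$ and whose left endpoint is at most $\tilde a_{i+1}$.

With this choice, both $\tilde g$ and $h=g-\tilde g$ are non-decreasing along the values $a_0,\dots,a_i,a,a_{i+1},\dots,a_r$. Every edge has an endpoint in $\mathcal U$, so $\nabla_e\tilde g$ and $\nabla_eh$ both lie between $0$ and $\nabla_eg$. Hence $\mathcal E(\tilde g)\le I$. By (7),
$$\mathcal E(h)\le\mathcal E(g,h)=I\,(1-\tilde a_r)\le2JI/q .\qquad∎$$

**Proof of Theorem 3:** The claim is trivial when $I=0$. Let $S(p,v)$ denote the right side of (2), viewed as a linear function of $(p,v)$. We must bound $S^2/I$ at the minimizer.

**Case $T\le K$.** Use the network of batches and arms, with minimizer $g=(p,v)$. Let $\mathcal U$ consist of the batches and the two terminals, so $J\le2T$. Lemma 5 with $q=T^2$ gives $\mathcal E(g-\tilde g)\le4I/T$.

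There are at most $(T^2+1)^{K+T}\le T^{6K}$ grid functions. For each fixed grid function $h$, Lemma 4 applies to $S(h)$ with $V=\mathcal E(h)$. By a union bound, with probability at least $1-\alpha/2$,
$$S(\tilde g)^2\le18I\big(6K\log T+\log(8T/\alpha)\big).$$

For the remainder, integrate Condition 1 over $\lambda$ with i.i.d. $\mathcal N(0,1/2)$ coordinates. This gives $\mathbb E[e^{\|Z_t\|^2/4}\mid\mathcal G_{t-1}]\le2^{K/2}$. Hence $\sum_{t,k}Z_{t,k}^2\le2KT+4\log(2/\alpha)$ with probability at least $1-\alpha/2$. By Cauchy–Schwarz,
$$S(g-\tilde g)^2\le\frac{4I}T\sum_{t,k}Z_{t,k}^2\le8I\big(K+\log(2/\alpha)\big).$$
On both events,
$$\frac{S(g)^2}I\le216K\log T+36\log\frac{8T}\alpha+16K+16\log\frac2\alpha\le302\big(\rho+\log(1/\alpha)\big).$$

**Case $T>K$.** First minimize (1) over $p$. This gives $p_t=\sum_kN_{t,k}v_k/n$, which is $\mathcal G_{t-1}$-measurable for fixed $v$. With this substitution,
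$$\mathcal E(v)=\sum_{j<k}c_{jk}(v_k-v_j)^2,\qquad S(v)=\sum_{j<k}(v_k-v_j)S_{jk},$$
where
$$c_{jk}=\sum_t\frac{N_{t,j}N_{t,k}}n,\qquad S_{jk}=\sum_t\frac{N_{t,j}\sqrt{N_{t,k}}\,Z_{t,k}-N_{t,k}\sqrt{N_{t,j}}\,Z_{t,j}}n .$$

Apply Lemma 5 to this network on the arms, with $J=K$ and $q=K^3$. Then $\mathcal E(v-\tilde v)\le2I/K^2$, and there are at most $K^{4K}$ grid functions. For each fixed grid function $h$, Lemma 4 again applies to $S(h)$ with $V=\mathcal E(h)$. Thus, with probability at least $1-\alpha/2$,
$$S(\tilde v)^2\le18I\big(4K\log K+\log(8T/\alpha)\big).$$

Lemma 4 also applies to each $S_{jk}$, with
$$V=\sum_t\frac{N_{t,j}N_{t,k}(N_{t,j}+N_{t,k})}{n^2}\le c_{jk}.$$
So with probability at least $1-\alpha/2$, all pairs satisfy $S_{jk}^2\le18c_{jk}\log(4TK^2/\alpha)$. By Cauchy–Schwarz,
$$S(v-\tilde v)^2\le\frac{2I}{K^2}\cdot9K^2\log\frac{4TK^2}\alpha .$$
On both events,
$$\frac{S(v)^2}I\le144K\log K+36\log\frac{8T}\alpha+36\log\frac{4TK^2}\alpha\le270\big(\rho+\log(1/\alpha)\big).\qquad∎$$
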